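\documentclass{amsart}
\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for the sum-product Hill process]{On the sum-product
Hill process: a short proof of its finite-dimensional asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sum-product statistics $T_n(p)$, $p\geq1$, are polynomials in the upper
log-spacings of a sample, and $T_n(1)$ is Hill's statistic. Lo obtained their
joint Gaussian limit on the whole extremal domain of attraction from a
weighted Brownian bridge approximation and three families of recursively
defined integers. We prove his theorem, under the same hypotheses, from the
central limit theorem for a single i.i.d.\ sequence and Chebyshev's
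inequality. The three domains are treated together, and the covariance is one
beta integral. His second theorem, with non-random centering, follows by a
differentiation.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Consider independent observations $X_1,X_2,\dots$ from a distribution
function (d.f.) $F$ with $F(1)=0$. The variables $Y_i=\log X_i$ have d.f.\
$G(y)=F(e^y)$. Write $Y_{1,n}\leq\dots\leq Y_{n,n}$ for the order statistics
of the first $n$ of them, and $D_j=Y_{n-j+1,n}-Y_{n-j,n}$ for the spacings.
Hill \cite{hill} estimated the index of a regularly varying tail by
$k^{-1}\sum_{j\leq k}jD_j$, the mean excess of the $k$ largest $Y_i$ over
$Y_{n-k,n}$. Dekkers, Einmahl and de Haan \cite{dedh} added the mean squared
excess in order to cover the whole extremal domain $\Gamma$. This is the union
of the Fr\'echet domains $D(\varphi_\alpha)$, $\alpha>0$, the Weibull domains
$D(\psi_\gamma)$, $\gamma>0$, and the Gumbel domain $D(\Lambda)$.

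Lo \cite{lo} went on to all orders. Let $P(p,h)$ be the set of $h$-tuples of
positive integers with sum $p$. For integers $p\geq1$ and $0\leq l<k<n$, his
statistic is
\begin{equation}\label{defT}
T_n(p)=\frac1k\sum_{h=1}^{p}\ \sum_{(s_1,\dots,s_h)\in P(p,h)}\
\sum_{k\geq i_1>\dots>i_h>l} i_h\prod_{j=1}^{h}\frac{D_{i_j}^{s_j}}{s_j!}
\end{equation}
(see Remark \ref{strict} on the strict inequalities). The main theorem of
\cite{lo} gives a Gaussian limit for the process $\{T_n(p),\,p\geq1\}$, with a
random centering, for every $F\in\Gamma$. Neither continuity of $F$ nor a
second-order condition is assumed. The proof there uses the weighted
approximation of Cs\"org\H{o}, Cs\"org\H{o}, Horv\'ath and Mason \cite{cchm}.
It refers for the error terms to \cite{lo2}, which treats $p=1,2$, and it finds
the covariance through recursions for three families of multiple integrals. We
know of no other proof of the full statement.

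The closest simpler result concerns the Fr\'echet domain. It is the central
limit theorem with random centering of Segers \cite[Theorem 4.1]{segers}, which
extends a theorem of Cs\"org\H{o} and Mason \cite{cm}. We rely on the account
of Kevei, Oluoch and Viharos \cite[Theorem 3.1]{kov}, who state it for one
power of the excesses, centered at its conditional mean. It rests on the fact
that the excesses are i.i.d.\ given the uniform order statistic behind the
threshold, and we borrow this idea. Stupfler \cite{stupfler}, also for heavy
tails, passes instead to a non-random threshold and applies Lyapunov's theorem.
The textbook treatment of the first two moments on $\Gamma$
\cite[Section 3.5]{dhf} compares them with i.i.d.\ sums, but needs a
second-order condition to do so.

Our proof has three steps. The multinomial theorem turns \eqref{defT} into a
Winsorized $p$th moment of the excesses; for $p=2$ the link with \cite{dedh}
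was noticed in \cite{lo}. Next, the rescaled quantile function of the excesses
converges in every $L^q$, $q<\infty$. Finally, Chebyshev's inequality lets us
replace this function by its limit. That replacement is a standard device
(compare \cite[Lemma 19.24]{vdv}), and it requires no rate of convergence
because the sum is centered. What remains is a partial sum of one fixed
i.i.d.\ sequence, minus the independent fluctuation of the threshold. Thus we
need no Gaussian approximation, no limit theorem for triangular arrays, and no
combinatorics to find the covariance.

Section 2 states the theorems, Section 3 contains two lemmas, and Section 4
gives the proofs. The laws of the iterated logarithm mentioned at the end of
\cite{lo} are not considered here.

\section{STATEMENT OF THE RESULTS}

As in \cite{lo}, $\gamma$ is the Weibull parameter if $F\in D(\psi_\gamma)$,
and $\gamma=\infty$ in the Fr\'echet and Gumbel domains. In the latter case
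expressions in $\gamma$ are read as their limits.

\subsection{THE GAUSSIAN LIMITS}

For integers $p,r,\rho\geq1$ put
\begin{equation}\label{sigma}
e(p)=1+\frac p\gamma,\qquad
C(r,\rho)=\prod_{j=1}^{r}\frac{\gamma+j}{\gamma+\rho+j},\qquad
\sigma(r,\rho)=\binom{r+\rho}{r}C(r,\rho).
\end{equation}

\begin{definition}
The \emph{extremal Gaussian process} $\{I(p),\,p\geq1\}$ is the centered
Gaussian sequence with covariance $\sigma$. Its \emph{reduced form} is
$\{I(p)+e(p)Z,\,p\geq1\}$, where $Z$ is standard normal, jointly Gaussian with
$I$, and $\mathbb E(I(p)Z)=-1$ for all $p$.
\end{definition}

Both processes are constructed in the proof. In \cite{lo} the factor
$\binom{r+\rho}{r}$ is specified by a recursion. Section \ref{recursion} checks
that the two descriptions agree, and is needed for nothing else.

The covariance comes from the function
\[
H(v)=\int_v^1t^{1/\gamma-1}\,dt,\qquad v>0,
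\]
which is $\gamma(1-v^{1/\gamma})$ if $\gamma<\infty$ and $-\log v$ if
$\gamma=\infty$. The substitution $v=t^\gamma$ gives a beta integral (for
$\gamma=\infty$, $v=e^{-t}$ gives a gamma integral), whence
\[
\kappa_p:=\frac1{p!}\int_0^1H(v)^p\,dv=\frac1{e(1)\cdots e(p)},\qquad
\kappa_0=1.
\]
So the functions $g_p=H^p/(p!\,\kappa_p)$ satisfy
\begin{equation}\label{gram}
\int_0^1g_p=1,\qquad
\int_0^1g_rg_\rho=\binom{r+\rho}{r}\frac{\kappa_{r+\rho}}{\kappa_r\kappa_\rho}
=\sigma(r,\rho).
\end{equation}

\subsection{THE TWO LIMIT THEOREMS}

Let $Q(u)=G^{-1}(1-u)$ and let $y_0\leq\infty$ be the upper endpoint of $G$.
Define
\[
m_0=1-G,\qquad m_p(x)=\int_x^{y_0}m_{p-1}(t)\,dt,\qquad
\tau_p(x)=\frac nk\,m_p(x),
\]
and the thresholds $x_n=Q(k/n)$ and $\widetilde x_n=Y_{n-k,n}$. Convergence in
distribution is meant in $\mathbb R^{\mathbb N}$ with the product topology,
where it is equivalent to convergence of the finite-dimensional distributions.

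\begin{theorem}[{\cite[Theorem 1]{lo}}]\label{th1}
Suppose that $F\in\Gamma$, that $l$ is fixed, and that $k=k(n)\to\infty$ with
$k/n\to0$. Then
\[
\left\{\sqrt k\,\frac{T_n(p)-\tau_p(\widetilde x_n)}{\tau_p(x_n)},\
p\geq1\right\}\overset{d}{\longrightarrow}\{I(p),\ p\geq1\}.
\]
\end{theorem}

The hypothesis of the second theorem refers to the representations of Karamata
and de Haan (see \cite[(1.5)--(1.7)]{lo2}):
\begin{equation}\label{rep}
Q(u)=
\begin{cases}
\log L(u)-\alpha^{-1}\log u, & F\in D(\varphi_\alpha),\\
y_0-u^{1/\gamma}L(u), & F\in D(\psi_\gamma),\\
d-L(u)+\int_u^1L(t)t^{-1}dt, & F\in D(\Lambda).
\end{cases}
\end{equation}
Here $L(u)=c(1+f(u))\exp\big(\int_u^1b(t)t^{-1}dt\big)$, $c>0$ and $d$ are
constants, and $f(u),b(u)\to0$ as $u\to0$. The regularity condition is
\begin{equation}
f\text{ is differentiable near }0\quad\text{and}\quad
\lim_{u\to0}uf'(u)=0.\tag{RC}
\end{equation}

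\begin{theorem}[{\cite[Theorem 2]{lo}}]\label{th2}
Under the hypotheses of Theorem \ref{th1} and \textup{(RC)},
\[
\left\{\sqrt k\,\frac{T_n(p)-\tau_p(x_n)}{\tau_p(x_n)},\ p\geq1\right\}
\overset{d}{\longrightarrow}\{I(p)+e(p)Z,\ p\geq1\}.
\]
\end{theorem}

\section{TECHNICAL LEMMAS}

\subsection{COMPUTATION OF $T_n(p)$}

\begin{lemma}\label{lem1}
For all $p\geq1$,
\[
T_n(p)=\frac1{k\,p!}\sum_{i=1}^k
\big(\min(Y_{n-i+1,n},Y_{n-l,n})-Y_{n-k,n}\big)^p .
\]
\end{lemma}

\begin{proof}
In \eqref{defT} write the weight $i_h$ as $\sum_{i=1}^k\mathbf 1\{i\leq i_h\}$
and fix $i$. The remaining sum runs once over each monomial of degree $p$ in
the $D_j$ with $\max(i,l+1)\leq j\leq k$. By the multinomial theorem it equals
$(\sum_jD_j)^p/p!$, and the sum of these $D_j$ telescopes.
\end{proof}

\subsection{CONVERGENCE OF THE EXCESSES}

From extreme value theory we use only the quantile form of the condition
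$F\in\Gamma$ \cite[Theorem 1.1.6 and Lemma 1.2.9]{dhf}. Let
$W(u)=F^{-1}(1-u)=e^{Q(u)}$, and let $\eta$ be $1/\alpha$, $-1/\gamma$ or $0$
in the Fr\'echet, Weibull or Gumbel domain respectively. Then there is a
function $w>0$ such that, as $u\to0$,
\begin{equation}\label{doa}
\frac{W(uv)-W(u)}{w(u)}\to\int_v^1t^{-\eta-1}dt\quad(v>0),\qquad
\frac{w(u)}{W(u)}\to\max(\eta,0).
\end{equation}
Put
\[
A(u)=\frac{Q(u/2)-Q(u)}{H(1/2)},\qquad H_u(v)=\frac{Q(uv)-Q(u)}{A(u)} .
\]
Fubini's theorem and induction give $m_p(x)=\mathbb E(Y_1-x)_+^p/p!$ for
$p\geq1$. Since $Y_1$ has the law of $Q(U)$, with $U$ uniform on $(0,1)$, and
$Q$ is non-increasing,
\begin{equation}\label{mp}
m_p(Q(u))=\frac u{p!}\int_0^1\big(Q(uv)-Q(u)\big)^p\,dv,
\end{equation}
whether or not $G$ has atoms.

\begin{lemma}\label{lem2}
Let $F\in\Gamma$. Then $A>0$ near $0$ and, as $u\to0$,
\begin{enumerate}
\item[(i)] $A(\theta u)/A(u)\to\theta^{1/\gamma}$, locally uniformly in
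$\theta>0$;
\item[(ii)] $H_u\to H$ in $L^q(0,1)$ for $1\leq q<\infty$;
\item[(iii)] $m_p(Q(u))\sim\kappa_p\,u\,A(u)^p$ for $p\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\eta>0$, \eqref{doa} gives $W(uv)/W(u)\to v^{-\eta}$. If $\eta\leq0$ this
ratio tends to $1$, and we use $\log x\sim x-1$. In both cases
\[
\frac{Q(uv)-Q(u)}{w(u)/W(u)}\to H(v),\qquad v>0.
\]
Taking $v=1/2$ shows that $A\sim w/W$, so $A>0$ near $0$ and $H_u\to H$
pointwise. The convergence is locally uniform, because $H_u$ is monotone and
$H$ is continuous. This proves (i), since
\[
\frac{A(\theta u)}{A(u)}=\frac{H_u(\theta/2)-H_u(\theta)}{H(1/2)}
\to\frac{H(\theta/2)-H(\theta)}{H(1/2)}=\theta^{1/\gamma}.
\]

For (ii) we use the doubling argument behind Potter's bounds. Let
$\lambda=2^{1/(2q)}>1$. By (i), $A(u/2)\leq\lambda A(u)$ for all small $u$. For
such $u$, and $2^{-j}\leq v<2^{1-j}$ with $j\geq1$,
\[
0\leq H_u(v)\leq H_u(2^{-j})=H(1/2)\sum_{i=0}^{j-1}\frac{A(2^{-i}u)}{A(u)}
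\leq H(1/2)\,j\lambda^j .
\]
As $\sum_j2^{-j}(j\lambda^j)^q=\sum_jj^q2^{-j/2}<\infty$, dominated convergence
applies. Finally, (iii) follows from \eqref{mp} and (ii).
\end{proof}

\section{PROOFS OF THE THEOREMS}

Represent $Y_{n-i+1,n}$ as $Q(U_{i,n})$, where $U_{1,n}\leq\dots\leq U_{n,n}$
are uniform order statistics, and put $\xi_n=U_{k+1,n}$. We recall two
classical facts \cite[Chapter 1]{reiss}.

First, $\xi_n$ has the law of $S_{k+1}/S_{n+1}$, where the $S_j$ are partial
sums of independent standard exponential variables. As
$n/S_{n+1}=1+O_P(n^{-1/2})$ and $k/n\to0$, the central limit theorem for
$S_{k+1}$ gives
\begin{equation}\label{Zn}
Z_n:=\sqrt k\,(n\xi_n/k-1)\overset{d}{\longrightarrow}\mathcal N(0,1).
\end{equation}
In particular $n\xi_n/k\to1$ and $\xi_n\to0$ in probability.

Second, given $\xi_n$, the ratios $U_{i,n}/\xi_n$, $i\leq k$, are distributed
as the order statistics of $k$ independent uniform variables. Only laws matter
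here. We may therefore take i.i.d.\ uniform variables $V_1,V_2,\dots$,
independent of $\xi_n$, and assume that $\widetilde x_n=Q(\xi_n)$ and that the
$k$ largest $Y_i$ are $Q(\xi_nV_1),\dots,Q(\xi_nV_k)$ in some order. For
$g\in L^2(0,1)$ write
\[
\nu_k(g)=\frac1{\sqrt k}\sum_{i=1}^k\Big(g(V_i)-\int_0^1g\Big).
\]

\subsection{PROOF OF THEOREM \ref{th1}}

Fix $p$ and consider the function
\[
g_{n,p}(v)=\frac{(Q(\xi_nv)-Q(\xi_n))^p}{p!\,\tau_p(x_n)},\qquad 0<v<1,
\]
which is random only through $\xi_n$. With probability tending to one its
numerator is $A(\xi_n)^pH_{\xi_n}(v)^p$. By Lemma \ref{lem2},
$\tau_p(x_n)\sim\kappa_pA(k/n)^p$, while $A(\xi_n)/A(k/n)\to1$ and
$\|H_{\xi_n}-H\|_{4p}\to0$ in probability. Hence
\begin{equation}\label{L4}
\|g_{n,p}-g_p\|_4\to0\quad\text{in probability.}
\end{equation}

The minimum in Lemma \ref{lem1} affects only the $l$ largest terms, so
\[
\frac{kT_n(p)}{\tau_p(x_n)}=\sum_{i=1}^kg_{n,p}(V_i)-R_n,\qquad
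0\leq R_n\leq l\max_{i\leq k}g_{n,p}(V_i).
\]
By \eqref{mp}, $\tau_p(\widetilde x_n)/\tau_p(x_n)=(n\xi_n/k)\int_0^1g_{n,p}$.
Together these give the exact identity
\begin{equation}\label{exact}
\sqrt k\,\frac{T_n(p)-\tau_p(\widetilde x_n)}{\tau_p(x_n)}
=\nu_k(g_{n,p})-Z_n\int_0^1g_{n,p}-\frac{R_n}{\sqrt k}.
\end{equation}
Let $\varepsilon>0$. Chebyshev's inequality, and a union bound with Markov's
inequality, give respectively
\begin{align*}
\mathbb P\big(|\nu_k(g_{n,p})-\nu_k(g_p)|>\varepsilon\mid\xi_n\big)
&\leq\varepsilon^{-2}\,\|g_{n,p}-g_p\|_2^2,\\
\mathbb P\big(R_n>\varepsilon\sqrt k\mid\xi_n\big)
&\leq k\,\big(l/(\varepsilon\sqrt k)\big)^4\,\|g_{n,p}\|_4^4 .
\end{align*}
By \eqref{L4} both conditional probabilities tend to $0$ in probability. They
are bounded by $1$, so their expectations tend to $0$. Also
$\int_0^1g_{n,p}\to1$ in probability. Thus \eqref{exact} becomes
\begin{equation}\label{linear}
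\sqrt k\,\frac{T_n(p)-\tau_p(\widetilde x_n)}{\tau_p(x_n)}
=\nu_k(g_p)-Z_n+o_P(1).
\end{equation}

By the multivariate central limit theorem and \eqref{gram}, the
finite-dimensional distributions of $\{\nu_k(g_p),\,p\geq1\}$ converge to those
of a centered Gaussian sequence $\{N(p)\}$ with covariance $\sigma(r,\rho)-1$.
Since $Z_n$ is independent of the $V_i$, it converges jointly with them, by
\eqref{Zn}, to a standard normal $Z$ independent of $N$. The limit
$I(p)=N(p)-Z$ of \eqref{linear} has covariance $\sigma(r,\rho)$, and
$\mathbb E(I(p)Z)=-1$. \qed

\subsection{PROOF OF THEOREM \ref{th2}}

Under (RC), $L$ and $Q$ are locally Lipschitz on some interval $(0,u_0)$.
Derivatives below are taken outside a Lebesgue null set. We have
$uL'/L=uf'/(1+f)-b\to0$. Differentiating \eqref{rep} therefore gives
$-uQ'(u)\sim B(u)$, where $B(u)$ is $1/\alpha$, $u^{1/\gamma}L(u)/\gamma$ or
$L(u)$ respectively. In each case $B(ut)/B(u)\to t^{1/\gamma}$ uniformly on
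$[1/2,1]$, so
\[
Q(u/2)-Q(u)\sim\int_{1/2}^1B(ut)\,\frac{dt}t\sim B(u)H(1/2).
\]
Hence $-uQ'(u)\sim A(u)$.

In particular $Q$ is continuous and strictly decreasing near $0$. So $m_0$ is
continuous near $y_0$ and $m_0(Q(u))=u$ for small $u$, which extends Lemma
\ref{lem2}(iii) to $p=0$. Since $m_p'=-m_{p-1}$, we get for $p\geq1$
\[
u\,\frac{d}{du}\log m_p(Q(u))=-uQ'(u)\,\frac{m_{p-1}(Q(u))}{m_p(Q(u))}
\to\frac{\kappa_{p-1}}{\kappa_p}=e(p).
\]
Integrating against $du/u$ from $k/n$ to $\xi_n$ yields
\[
\log\frac{\tau_p(\widetilde x_n)}{\tau_p(x_n)}
=(e(p)+o_P(1))\log\Big(1+\frac{Z_n}{\sqrt k}\Big).
\]
Therefore
$\sqrt k\,(\tau_p(\widetilde x_n)-\tau_p(x_n))/\tau_p(x_n)=e(p)Z_n+o_P(1)$.
Adding this to \eqref{linear} proves the theorem. \qed

\subsection{COMPUTATION OF THE RECURSIVE COVARIANCE}\label{recursion}

It remains to match \eqref{sigma} with the notation of
\cite[Definitions 1--4]{lo}. There the variance is $C(r,r)a(r)$ and, for
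$\tau=\rho-r\geq1$, the covariance is $C(r,\rho)a(r,\rho)$, where $a(0)=1$ and
\[
a(r)=2\sum_{j=1}^r\beta(1,j)\,a(r-j),\qquad
a(r,\rho)=\sum_{j=0}^r\mu_\tau(1,1,j)\,a(r-j).
\]
The type II numbers of \cite{lo} obey Pascal's rule, so their first column is
$y_\tau(v,1):=\binom{v+\tau-1}{v}$. Summed over $v$, the rule defining the
numbers of types I and III reads
\[
y_\tau(v,j)=\sum_{i=1}^{v+1}y_\tau(i,j-1),\qquad v\geq1,\ j\geq2.
\]
With $y_\tau(1,0)=1$, the coefficients above are $\mu_\tau(1,1,j)=y_\tau(1,j)$
and $\beta(1,j)=y_1(1,j-1)$. For $j\geq1$ we have
\[
y_\tau(v,j)=\binom{v+\tau+2j-3}{v+j-1}-\binom{v+\tau+2j-3}{j-2}.
\]
Indeed, the right side $z(v,j)$ is correct for $j=1$. For $j\geq2$ it vanishes
at $v=-1$, and $z(v,j)-z(v-1,j)=z(v+1,j-1)$ for $v\geq0$ by Pascal's rule. One
more use of that rule gives
\[
y_\tau(1,j)=\binom{2j+\tau-1}{j}-\binom{2j+\tau-1}{j-1},\qquad j\geq0.
\]

By the reflection principle \cite[Chapter III]{feller}, this counts the walks
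with steps $\pm1$ that start at $\tau$ and first reach $0$ at time $2j+\tau$.
Hence $2\beta(1,j)$ counts the walks from $0$ that first return to $0$ at time
$2j$. Splitting a walk of length $2r$ from $0$ to $0$ at its first return shows
that $a(r)=\binom{2r}{r}$. Splitting a walk of length $2r+\tau$ from $\tau$ to
$0$ at its first zero then shows that $a(r,\rho)=\binom{r+\rho}{r}$, as
required.

\begin{remark}
Table 2.8 of \cite{lo} lists $9$, $11$ and $29$ for $a(2,3)$, $a(2,4)$ and
$a(3,4)$. The recursion of that paper gives $10$, $15$ and $35$, in agreement
with \eqref{sigma}.
\end{remark}

\begin{remark}
Both theorems remain true if $l=O(k^{\delta})$ for some $\delta<1/2$. In
\eqref{L4} and in the bound for $R_n$, replace the exponent $4$ by any
$q\geq2$ with $q(1/2-\delta)>1$.
\end{remark}

\begin{remark}\label{strict}
The summation limits printed in \cite{lo} allow equal indices in \eqref{defT}.
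However, the formula given there for $p=2$, and the integral formula for
$T_n(p)$ on which the proofs there are based, both correspond to distinct
indices. With equal indices allowed, Theorem \ref{th1} would be false. To see
this, take $Y_1=\lceil E^2\rceil^{1/2}$ with $E$ standard exponential. Then
$Q(u)=-\log u+o(1)$, so $F\in D(\varphi_1)$, $\tau_p(x_n)\to1$ and
$T_n(1)\to1$ in probability. Every non-zero spacing is at least
$1/(2Y_{n,n})$. The terms $i_1=i_2$ would thus add to $T_n(2)$ the quantity
\[
\frac1k\sum_{j=l+1}^kjD_j^2\geq\frac{T_n(1)}{2Y_{n,n}}
=\frac{1+o_P(1)}{2\log n},
\]
which is of larger order than $k^{-1/2}$ when $k=\lfloor\sqrt n\rfloor$.
\end{remark}

\end{document}
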